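# Two-point correlations for symmetry breaking transitions to the orthogonal and symplectic ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyson's Brownian motion on the circle, with any $\beta>0$ and an even number of eigenvalues, is started from one of three states: two independent circular $\beta$ ensembles of equal size, the circular $\beta/2$ ensemble, or the doubly degenerate circular $2\beta$ ensemble. In each case the deviation of the equal-time two-point correlation from equilibrium is computed exactly, as a generating function in the finite system and as a Laplace transform in the bulk limit. For the four classical cases ending at $\beta=1$ or $4$, which include COE$\oplus$COE $\to$ COE and CUE $\to$ CSE, the correlation itself is obtained from a triple integral of an explicit $3\times3$ determinant. For all $\beta$ the transform is shown to approach equilibrium by a $t^{-2}$ law common to the three initial states.

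## 1 Introduction

The gradual breaking of a symmetry of a chaotic quantum system is modelled by Dyson's Brownian motion [1]. In its circular version the eigenvalues $x_j=e^{i\phi_j}$, $j=1,\dots,N$, diffuse in a parameter $\tau$ with generator

$$
\mathcal L=\sum_j\frac{\partial^2}{\partial\phi_j^2}+\theta\sum_{j\ne k}\cot\frac{\phi_j-\phi_k}{2}\,\frac{\partial}{\partial\phi_j},\qquad \theta=\frac\beta2 . \tag{1.1}
$$

The process exists for all $\beta>0$, even from coincident points [2]. Its equilibrium is the circular ensemble $\mathrm{CE}_{\beta,N}$, with density proportional to $\prod_{j<k}|x_j-x_k|^\beta$. For $\beta=1,2,4$ this is the COE, CUE and CSE.

Let $N=2n$. We consider three initial conditions, each with an associated constant $\sigma$.

- **I.** The union of two independent copies of $\mathrm{CE}_{\beta,n}$; here $\sigma=(1-\theta)/2$.
- **II.** $\mathrm{CE}_{\beta/2,N}$; here $\sigma=1/2$.
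- **III.** $\mathrm{CE}_{2\beta,n}$ with every eigenvalue taken twice; here $\sigma=-\theta/2$.

They contain seven transitions between classical ensembles.

| | I | II | III |
|---|---|---|---|
| $\beta=1$ | COE$\oplus$COE $\to$ COE | | doubled CUE $\to$ COE |
| $\beta=2$ | CUE$\oplus$CUE $\to$ CUE | COE $\to$ CUE | doubled CSE $\to$ CUE |
| $\beta=4$ | CSE$\oplus$CSE $\to$ CSE | CUE $\to$ CSE | |

At $\beta=2$ the dynamics is that of free fermions. The middle row was therefore solved long ago in the bulk [3, 4, 5], and Forrester, Nagao and Honner [6] solved the Gaussian and Laguerre versions of II and III at the spectrum edges.

The other rows have no such structure. Yet the first entry of the table describes the breaking of parity or isospin in a time reversal invariant system, a problem going back to Rosenzweig and Porter [7]. It has been treated by perturbation theory, and other crossovers by small matrix surmises [8]. Supersymmetry gives general representations for transitions to $\beta=1,4$ [9], and for Poisson initial data a generating function is derived in [10]. For motion started in equilibrium, the density-density correlation is known for rational $\beta$ [11]. To our knowledge, the two-point function has not been evaluated for any of the four transitions in the first and last rows. We evaluate it here, by a method which applies to I–III for every $\beta>0$.

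Write $\langle\cdot\rangle_\tau$ for the average at parameter $\tau$, $\langle\cdot\rangle$ for the equilibrium average, and $p_k=\sum_jx_j^k$. The transition takes place on the scale

$$
\tau=\frac{2t}{\theta N^2}. \tag{1.2}
$$

Let $\rho_N(dr;t)$ be the pair correlation measure of the points $N\phi_j/2\pi$, extended periodically so that they have unit density on $\mathbb R$. It is determined by the Laplace transform of the form factor,

$$
Y_N(\eta;t)=\frac1{N^2}\sum_{k\ge1}e^{-\eta k/N}\langle|p_k|^2\rangle_\tau ,
$$

since Poisson summation gives

$$
1+2Y_N(\eta;t)=\int\frac{2\eta}{\eta^2+4\pi^2r^2}\,\big(\delta_0+\rho_N\big)(dr;t). \tag{1.3}
$$

Section 2 collects the facts needed about Jack polynomials. In Section 3 the finite system is solved (Theorem 1). Two observations make this possible. First, the initial states overlap only with Jack polynomials labelled by signatures $(\mu,-\mu)$. This is a vanishing theorem of the kind conjectured by Rains and proved in many cases by Rains and Vazirani [12]; we give a direct proof. Second, the matrix elements of the two-point observable are given by an equilibrium average after a Möbius transformation. This uses a general $\beta$ form of the Knapp–Stein intertwiner and of Kerov's operators [13].

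In Section 4 the bulk limit is taken for all $\beta>0$ (Theorem 2). In Section 5 it is evaluated in closed form at $\beta=1$ and $4$ (Theorem 3), using a Fredholm determinant computed in the Appendix. In Section 6 we recover the known results at $\beta=2$ and find the large $t$ behaviour.

## 2 Review of the formalism

The following facts can be found in [14]. For integers $\lambda_1\ge\dots\ge\lambda_N$ let $\varphi_\lambda=P_\lambda(x)/P_\lambda(1,\dots,1)$, where $P_\lambda$ is the Jack Laurent polynomial with parameter $\alpha=1/\theta$. Put

$$
\ell_i=\lambda_i+\tfrac\theta2(N+1-2i),\qquad d=\theta(N-1)+1 .
$$

The $\varphi_\lambda$ have non-negative monomial coefficients, so $|\varphi_\lambda|\le1$ on the torus. They form an orthogonal basis of symmetric functions for $\langle\cdot\rangle$, and $\mathcal N_\lambda=1/\langle|\varphi_\lambda|^2\rangle$ grows polynomially in $\lambda$. One has $\mathcal L\varphi_\lambda=-E_\lambda\varphi_\lambda$, where $E_\lambda=\sum_i\ell_i^2-\text{const}$ and $E_0=0$. Hence $\langle\varphi_\lambda\rangle_\tau=e^{-\tau E_\lambda}\langle\varphi_\lambda\rangle_0$. The Pieri rule reads

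$$
p_{\pm1}\varphi_\lambda=\sum_iA_i^\pm(\lambda)\varphi_{\lambda\pm e_i},\qquad A_i^\pm(\lambda)=\prod_{j\ne i}\frac{\ell_i-\ell_j\pm\theta}{\ell_i-\ell_j}. \tag{2.1}
$$

Since $p_{-1}=\bar p_1$, it implies

$$
\mathcal N_\lambda A_i^+(\lambda)=\mathcal N_{\lambda+e_i}A_i^-(\lambda+e_i). \tag{2.2}
$$

Define $U_a=\sum_jx_j^2\,\partial/\partial x_j+ap_1$, and let $\bar U_a$ be its image under $x\mapsto x^{-1}$. From $[p_1,\mathcal L]=2U_{d/2}$ and (2.1) we get

$$
U_a\varphi_\lambda=\sum_i\big(\lambda_i-\theta(i-1)+a\big)A_i^+(\lambda)\,\varphi_{\lambda+e_i}. \tag{2.3}
$$

Integration by parts gives, for smooth $f$,

$$
\langle U_df\rangle=\langle\bar U_df\rangle=0. \tag{2.4}
$$

A box $\square=(i,j)$ of a partition $\mu$ has content $c=j-1-\theta(i-1)$. Put

$$
[a]_\mu=\prod_{\square\in\mu}(a+c),\qquad H_\mu=\prod_{\square\in\mu}(\mathrm{arm}+\theta\,\mathrm{leg}+1)(\mathrm{arm}+\theta\,\mathrm{leg}+\theta),\qquad w_\mu=\frac{\prod_{\square\neq(1,1)}c^2}{H_\mu}.
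$$

In $n$ variables the inverse squared norm is

$$
\mathcal N^{(n)}_\mu=[\theta n]_\mu\,[\theta(n-1)+1]_\mu/H_\mu. \tag{2.5}
$$

The normalization of the $z$-measures [15, Proposition 1.1], and its limit $z,z'\to0$, give

$$
\sum_{|\mu|=k}\frac{[z]_\mu[z']_\mu}{H_\mu}=\frac{(zz'/\theta)_k}{k!},\qquad \sum_{|\mu|=k}w_\mu=\frac1{\theta k}. \tag{2.6}
$$

The probability measures $\theta kw_\mu$ on partitions of $k$ are limits of $z$-measures, so they form a coherent system. Let $\Omega$ be the Thoma simplex of pairs of decreasing non-negative sequences $(\alpha,\alpha')$ with $\sum(\alpha_i+\alpha_i')\le1$. By the theorem of Kerov, Okounkov and Olshanski (see [15, Theorems 1.6 and 1.8]), the scaled rows and columns $(\mu_i/k,\mu_i'/k)$ converge in law as $k\to\infty$ to a probability measure $M$ on $\Omega$. It depends only on $\theta$.

## 3 The finite system

For a partition $\mu$ with at most $n$ rows write $[\mu]=(\mu_1,\dots,\mu_n,-\mu_n,\dots,-\mu_1)$. The function $\varphi_{[\mu]}$ is real on the torus. To each box attach $\xi=c+d/2$, which is at least $(\theta+1)/2$. Then $E_{[\mu]}=4\sum_{\square\in\mu}\xi$.

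### 3.1 Pair structure of the initial states

**Lemma 1.** *In cases I–III, $\langle\varphi_\lambda\rangle_0=0$ unless $\lambda=[\mu]$ for some $\mu$.*

*Proof.* In this proof only, $q,t\in(0,1)$ are Macdonald's parameters. Let $T_i$ be the shift $x_i\mapsto qx_i$, and set

$$
B_i(x;t)=\prod_{j\ne i}\frac{x_j-tx_i}{x_j-x_i},\qquad \Delta(x;t)=\prod_{i\ne j}\frac{(x_i/x_j;q)_\infty}{(tx_i/x_j;q)_\infty}.
$$

These satisfy

$$
T_i^{-1}\big(B_i(x;t)\Delta(x;t)\big)=B_i(x^{-1};t)\Delta(x;t). \tag{3.1}
$$

The Macdonald polynomial $P_\lambda(x;q,t)$ is an eigenfunction of $\mathcal M=\sum B_i(x;t)T_i$ and of $\mathcal M^*=\sum B_i(x^{-1};t)T_i^{-1}$. The eigenvalues are $\sum q^{\lambda_i}t^{N-i}$ and $\sum q^{-\lambda_{N+1-i}}t^{N-i}$. In each case we exhibit a torus integral $I$ with $I(\mathcal Mf)=I(\mathcal M^*f)$ for all symmetric Laurent polynomials $f$.

For two sets of equally many variables put

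$$
\Sigma_t(x,y)=\sum_iB_i(x^{-1};t)\prod_j\frac{qy_j-tx_i}{qy_j-x_i}.
$$

The function $R(w)=\prod_i\frac{w-tx_i}{w-x_i}\prod_j\frac{qy_j-tw}{qy_j-w}$ has $R(0)=R(\infty)$. Summing the residues of $R(w)/w$ gives the well-known identity

$$
\Sigma_t(x,y)=\Sigma_t(y^{-1},x^{-1}). \tag{3.2}
$$

*Case I.* Take $I(f)=\int f(x,y)\Delta(x;t)\Delta(y;t)$. By homogeneity we may integrate over $|x_i|=1$, $|y_j|=q^2$. In the term of $\mathcal Mf$ which shifts a given variable, divide that variable by $q$. No pole is crossed, and (3.1) gives

$$
I(\mathcal Mf)=\int f\,\Delta(x;t)\Delta(y;t)\,\{\Sigma_t(x,y)+\Sigma_t(y,x)\}.
$$

For $\mathcal M^*$ we obtain the same expression with all variables in the braces inverted. The two agree by (3.2).

*Case II.* Take $I(f)=\int f(x)\Delta(x;s)$ with $s=t^{1/2}$, and suppose first that $s<q$, so that again no pole is crossed. The same shifts give

$$
I(\mathcal Mf)=\frac{q-s}{q-s^2}\int f\,\Delta(x;s)\,\Sigma_s(x,x/s).
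$$

By (3.2) and homogeneity, $\Sigma_s(x,x/s)$ is invariant under $x\mapsto x^{-1}$, as required.

*Case III.* Take $I(f)=\int f(t^{1/2}y,t^{-1/2}y)\Delta(y;t^2)$. At such a point the term of $\mathcal M$ shifting $t^{-1/2}y_i$ vanishes, while the term shifting $t^{1/2}y_i$ has coefficient $(1+t)B_i(y;t^2)$. By (3.1), the substitution $y_i\mapsto y_i/q$ turns the latter into the term of $\mathcal M^*$ shifting $t^{-1/2}y_i$. The remaining terms of $\mathcal M^*$ vanish.

If $\lambda$ is not of the form $[\mu]$, the two eigenvalues differ by a non-zero polynomial in $t$. Since $I(P_\lambda)$ is analytic in $t\in(0,1)$, it vanishes identically. Now put $t=q^\theta$ and let $q\to1$. Then $P_\lambda$ tends to the Jack polynomial, and $\Delta(x;q^\gamma)$ tends boundedly to $\prod_{i<j}|x_i-x_j|^{2\gamma}$. ∎

### 3.2 The non-zero overlaps

Put $b_\mu=\mathcal N_{[\mu]}\langle\varphi_{[\mu]}\rangle_0$ and

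$$
\Psi(X)=\frac{(X^2-1)(X^2-\theta^2)}{X^2\,(X^2-(1-\theta)^2)}.
$$

For $X\ge\theta+1$ we have $0<\Psi<1$ and $\log\Psi=-2\theta X^{-2}+O(X^{-4})$.

**Lemma 2.** *We have $b_\mu=[d]_\mu^2\,G_\mu/H_\mu$, where*

$$
G_\mu=\prod_{\square\in\mu}\frac{c+\theta N}{c+d}\cdot\frac{\xi-\sigma}{\xi+\sigma}\cdot\frac{(2\xi+1)(2\xi-\theta)}{2\xi\,(2\xi+1-\theta)}\ \prod_{\{\square,\square'\}}\Psi(\xi+\xi')>0. \tag{3.3}
$$

*The last product is over unordered pairs of distinct boxes of $\mu$.*

*Proof.* Applying (2.4) to the circular ensembles which make up the initial state shows, in all three cases, that $\langle U_{d/2+\sigma}f\rangle_0=0$. This is the origin of $\sigma$.

Let $\mu^+$ be $\mu$ with a box $\square$ added in row $i$. Put $i'=N+1-i$ and take $f=\varphi_\kappa$ with $\kappa=[\mu]-e_{i'}$. By Lemma 1 only the terms $\kappa+e_i=[\mu^+]$ and $\kappa+e_{i'}=[\mu]$ of (2.3) survive. Using (2.2) and $A^-_{i'}([\mu])=A^+_i([\mu])$, we obtain

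$$
\frac{b_{\mu^+}}{b_\mu}=\frac{\xi-\sigma}{\xi+\sigma}\cdot\frac{A_i^+([\mu])}{A_i^-([\mu^+])}. \tag{3.4}
$$

By (2.2) in $n$ variables, the factors with $j\le n$ in the last ratio give $\mathcal N^{(n)}_{\mu^+}/\mathcal N^{(n)}_\mu$. The factors with $j>n$ telescope when the partition is empty. Building up $\mu$ and $\mu^+$ one box at a time, and writing $X=\xi+\xi'$, we find that they give

$$
\frac{c+\theta N}{c+\theta n}\prod_{\square'\in\mu}\frac{(X+\theta)(X-1)}{X(X-1+\theta)}\ \times\ \frac{c+d}{c+\theta(n-1)+1}\prod_{\square'\in\mu^+}\frac{(X+1)(X-\theta)}{X(X+1-\theta)} .
$$

Now multiply (3.4) over the boxes of $\mu$, and use $b_\emptyset=1$ and (2.5). ∎

### 3.3 The two-point observable

For $0\le z<1$ put $L=\sum_{k\ge1}z^kp_k/k$ and

$$
R_\mu(z)=\big\langle\varphi_{[\mu]}(V_1,\dots,V_N)\big\rangle,\qquad V_j=\frac{x_j+z}{1+zx_j}.
$$

Then $|R_\mu|\le1$, and $R_\mu(z)\to R_\mu(1):=1$ as $z\to1$.

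**Lemma 3.** *For $\mu\ne\emptyset$, $\ \big\langle|L|^2\varphi_{[\mu]}\big\rangle=w_\mu H_\mu\,[d]_\mu^{-2}\,R_\mu(z)$.*

*Proof.* Let $z=\tanh\zeta$, let $|a|<1$, and define

$$
f=\prod_j\Big(\frac{1-z^2}{|1-zx_j|^2}\Big)^a,\qquad X_a=U_a+\bar U_a=2\sum_j\Big(\sin\phi_j\frac{\partial}{\partial\phi_j}+a\cos\phi_j\Big).
$$

Differentiation shows $\partial_\zeta f=X_af$. By (2.4), $\partial_\zeta\langle f\varphi\rangle=-\langle fX_{d-a}\varphi\rangle$ for any smooth $\varphi$.

Let $\lambda^\pm$ be the partitions formed by the positive and negative parts of $\lambda$, and define

$$
J\varphi_\lambda=k_a(\lambda)\varphi_\lambda,\qquad k_a(\lambda)=\frac{[a]_{\lambda^+}[a]_{\lambda^-}}{[d-a]_{\lambda^+}[d-a]_{\lambda^-}}.
$$

Put $c=\lambda_i-\theta(i-1)$. Passing from $\lambda$ to $\lambda+e_i$ either adds a box of content $c$ to $\lambda^+$, or removes a box of content $-c-d$ from $\lambda^-$. In both cases $(c+d-a)k_a(\lambda+e_i)=(c+a)k_a(\lambda)$. By (2.3) and inversion symmetry, $JX_{d-a}=X_aJ$. Since also $\langle J\varphi\rangle=\langle\varphi\rangle$,

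$$
\partial_\zeta^m\langle f\varphi_\lambda\rangle\big|_{\zeta=0}=\big\langle(-X_{d-a})^m\varphi_\lambda\big\rangle=k_a(\lambda)\big\langle(-X_a)^m\varphi_\lambda\big\rangle .
$$

Take $\lambda=[\mu]$ and compare coefficients of $a^2$. By rotation invariance and $\langle\varphi_{[\mu]}\rangle=0$, the coefficient of $a^2$ in $\langle f\varphi_{[\mu]}\rangle$ is $\langle|L|^2\varphi_{[\mu]}\rangle$. On the right, $k_a=a^2w_\mu H_\mu[d]_\mu^{-2}+O(a^3)$, and $-X_0$ generates the flow $x_j\mapsto V_j$. The two sides of the lemma therefore have the same Taylor series at $\zeta=0$. Both are real analytic in $\zeta$, so they are equal. ∎

For $\tau>0$, Lemma 1 shows that the density of the eigenvalues relative to equilibrium is the uniformly convergent series $\sum_\mu b_\mu e^{-\tau E_{[\mu]}}\varphi_{[\mu]}$. Integrating $|L|^2$ against it and using Lemmas 2 and 3 gives the following result. The case $z=1$ follows by dominated convergence.

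**Theorem 1.** *For $\beta>0$, $N=2n$, $\tau>0$, $0\le z\le1$ and each of the initial conditions I–III,*

$$
\sum_{k\ge1}\frac{z^{2k}}{k^2}\Big(\langle|p_k|^2\rangle_\tau-\langle|p_k|^2\rangle\Big)=\sum_{\mu\neq\emptyset,\ \mu_1'\le n}w_\mu\,G_\mu\,e^{-\tau E_{[\mu]}}R_\mu(z). \tag{3.5}
$$

We will need one consequence. By the Morris integral [14], for $\mathrm{CE}_{2\gamma,m}$ the mean of $\sum_k|p_k|^2/k^2$ is $\sum_{j=0}^{m-1}\psi'(1+j\gamma)=\gamma^{-1}\log m+O(1)$, where $\psi$ is the digamma function. For each of I–III this mean is thus $2\theta^{-1}\log n+O(1)$. Setting $z=1$ in (3.5) and letting $\tau\to0$ gives the sum rule

$$
\sum_{\mu\ne\emptyset} w_\mu G_\mu=\theta^{-1}\log n+O(1). \tag{3.6}
$$

## 4 The thermodynamic limit

To $\varrho>0$ and $(\alpha,\alpha')\in\Omega$ associate $u_i=1+\varrho\alpha_i/\theta$, $v_i=1-\varrho\alpha_i'$, and the measure

$$
\nu(dy)=\sum_i\mathbf 1_{(1,u_i)}dy+\frac1\theta\sum_i\mathbf 1_{(v_i,1)}dy+\frac\varrho\theta\Big(1-\sum_i(\alpha_i+\alpha_i')\Big)\delta_1(dy),
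$$

which has total mass $\varrho/\theta$. When $v_1>0$ define

$$
G(\nu)=\exp\Big\{\int\Big(\frac{\theta-1}{1+y}-\frac{2\sigma}y\Big)\nu(dy)-\theta\iint\frac{\nu(dy)\,\nu(dy')}{(y+y')^2}\Big\}, \tag{4.1}
$$

$$
Z_\eta(\nu)=\mathbb E\,e^{-S},\qquad S=\sum_j\int\frac{\beta\eta^2y\,\nu(dy)}{16\pi^2r_j^2+\eta^2y^2}. \tag{4.2}
$$

Here $\{r_j\}$ is the $\mathrm{Sine}_\beta$ process of unit density, which is the bulk limit of $\mathrm{CE}_{\beta,N}$ [16]. Note that $Z_\eta$ depends neither on $t$ nor on the initial condition.

**Theorem 2.** *Let $\beta>0$ and $t>0$, and take any of the initial conditions I–III. The integral*

$$
F(\eta;t)=\frac1\theta\int_0^\infty\frac{d\varrho}{\varrho}\int_\Omega dM\ \mathbf 1_{v_1>0}\ G(\nu)\,e^{-\beta t\int y\,\nu(dy)}\,\big(Z_\eta(\nu)-1\big) \tag{4.3}
$$

*converges absolutely for $\eta>0$ and extends analytically to $\operatorname{Re}\eta>0$. Locally uniformly in this half plane, as $N\to\infty$ through even values,*

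$$
Y_N(\eta;t)-Y_N(\eta;\infty)\to\partial_\eta^2F(\eta;t). \tag{4.4}
$$

The proof occupies the rest of the section. Put $z=e^{-\eta/2N}$, and subtract from (3.5) its value at $z=1$. This gives

$$
F_N(\eta):=\sum_k\frac{e^{-\eta k/N}-1}{k^2}\Big(\langle|p_k|^2\rangle_\tau-\langle|p_k|^2\rangle\Big)=-\sum_\mu w_\mu G_\mu e^{-\tau E_{[\mu]}}(1-R_\mu). \tag{4.5}
$$

All terms of the last sum are non-negative, and $F_N''$ is the left side of (4.4).

Call a sequence of partitions *regular* if $|\mu|/n\to\varrho$, $\mu_i/n\to\varrho\alpha_i$ and $\mu_i'/n\to\varrho\alpha_i'$, with $v_1>0$.

### Asymptotics of $G_\mu$ and $E_{[\mu]}$

Let $\nu_\mu=(\theta n)^{-1}\sum_\square\delta_{\xi/\theta n}$. Boxes outside the first $m$ rows and columns have $|c|=O(|\mu|/m)$. Hence $\nu_\mu\to\nu$ weakly along a regular sequence, with supports in a compact subset of $(0,\infty)$. Expanding the logarithm of (3.3) gives $G_\mu\to G(\nu)$. By (1.2), $\tau E_{[\mu]}=\beta t\int y\,\nu_\mu(dy)$, which also converges.

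### Asymptotics of $R_\mu$

The function $\chi\mapsto\varphi_{[\mu]}(e^{i\chi_1},\dots,e^{i\chi_N})$ is the characteristic function of an exchangeable random vector $\mathbf m$ with zero sum. Therefore $\mathbb E(\chi\cdot\mathbf m)^2=\kappa\sum_j(\chi_j-\bar\chi)^2$ for some $\kappa$, where $\bar\chi$ is the mean of the $\chi_j$. Evaluating the eigenvalue equation at $\chi=0$ gives

$$
\kappa=\frac{E_{[\mu]}}{(N-1)(1+\theta N)}.
$$

It follows that $1-\varphi_{[\mu]}\le\kappa\|\chi\|_2^2/2$, and that $\varphi_{[\mu]}$ is $\sqrt\kappa$-Lipschitz in $\chi$ for the Euclidean norm.

Write $x_j=-e^{2\pi ir_j/N}$ with $|r_j|\le N/2$, and $V_j=e^{i\chi_j}$ with $|\chi_j|\le\pi$. Then $|\chi_j|\le C_\eta/(1+|r_j|)$. Since the $r_j$ have unit intensity,

$$
0\le1-R_\mu\le C_\eta E_{[\mu]}/N^2 . \tag{4.6}
$$

Along a regular sequence $\kappa$ is bounded. So replacing $V_j$ by $1$ whenever $|r_j|>\Lambda$ changes $R_\mu$ by $O(\Lambda^{-1/2})$. For the remaining points, $V_j\to V=(4\pi r_j-i\eta)/(4\pi r_j+i\eta)$.

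We now apply the theorem of Okounkov and Olshanski [17, Theorem 1.1]. It states that when all but a fixed number of variables equal $1$, $\varphi_{[\mu]}$ converges uniformly on the torus to $\prod_j|\Phi(V_j)|^2$, where

$$
\Phi(V)=e^{\gamma(V-1)}\prod_i\frac{1+\frac12(1-v_i)(V-1)}{\big(1-\frac12(u_i-1)(V-1)\big)^\theta},\qquad\gamma=\frac\varrho2\Big(1-\sum_i(\alpha_i+\alpha_i')\Big).
$$

Since $|1-V|^2=4\eta^2/(16\pi^2r_j^2+\eta^2)$, the quantity $-\log|\Phi(V)|^2$ is the $j$th term of $S$ in (4.2). Letting $N\to\infty$ and then $\Lambda\to\infty$ gives $R_\mu\to Z_\eta(\nu)$.

### Summation over partitions

We first discard three sets of partitions from (4.5).

*Small partitions.* If $|\mu|\le n/2$ then every $\xi\ge\theta n/2$, so $G_\mu=1+O(|\mu|/n)$ and $E_{[\mu]}=O(n|\mu|)$. By (2.6) and (4.6), the terms with $|\mu|\le\varepsilon n$ contribute $O(\varepsilon)$. Also $\sum_{|\mu|\le n/2}w_\mu G_\mu=\theta^{-1}\log n+O(1)$, so (3.6) implies

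$$
\sum_{|\mu|>n/2}w_\mu G_\mu=O(1). \tag{4.7}
$$

*Large partitions.* The mean of $\xi$ over any column is at least $\theta n/2$, so $\tau E_{[\mu]}\ge t|\mu|/n$. By (4.7), the terms with $|\mu|>Kn$ contribute $O(e^{-tK})$.

*Partitions with $|\mu|\le Kn$ and $\mu_1'>(1-\varepsilon)n$.* Here constants may depend on $K$. Let $k_1,\dots,k_m$ be the lengths of the columns longer than $n/2$, so that $m\le2K$.

In (3.3) bound $(\xi-\sigma)/(\xi+\sigma)$ by $(\xi+\theta/2)/(\xi-\theta/2)$. Along the $j$th long column this telescopes to at most $Cn/(n-k_j+1)$. The product of all other one-box factors is at most $C$. Retain $\Psi$ only for pairs within one long column. For such a column, comparison with an integral gives

$$
\sum\log\Psi=-\theta^{-1}\log\frac n{n-k_j+1}+O(1).
$$

Hence

$$
G_\mu\le C\prod_{j\le m}\Big(\frac{n-k_j+1}n\Big)^{1/\theta-1}.
$$

To estimate $w_\mu$, replace the arm lengths in the long columns by $0$. By Stirling's formula, column $j$ then contributes at most $Cn^{-1-(2j-1)/\theta}$. If $\tilde\mu$ is the partition formed by the other columns, we obtain

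$$
w_\mu\le Cn^{-m-m^2/\theta}\,[m]_{\tilde\mu}^2/H_{\tilde\mu}.
$$

By (2.6) the sum of this over $|\tilde\mu|\le Kn$ is $O(n^{-m})$. Summing over $m$ and the $k_j$ shows that this set contributes $O((\varepsilon+1/n)^{1/\theta})$.

On the remaining partitions, $G_\mu e^{-\tau E_{[\mu]}}(1-R_\mu)$ is bounded and converges along every regular sequence. By (2.6) and the definition of $M$, the weights $w_\mu$ converge weakly to $\theta^{-1}\varrho^{-1}d\varrho\,dM$ on $[\varepsilon,K]\times\Omega$. This measure does not charge the boundary of the region. Letting $N\to\infty$, then $\varepsilon\to0$, then $K\to\infty$, we conclude that (4.3) is finite and that $F_N(\eta)\to F(\eta;t)$ for $\eta>0$.

It remains to differentiate. For $k\le N/2$ one has $\langle|p_k|^2\rangle=(k/\theta)(1+O(k/N))$ [18, Theorem 1]. Together with the Morris evaluation above, this shows that $\sum_k(1-e^{-k/N})k^{-2}\langle|p_k|^2\rangle$ is bounded in $N$. The same then holds at parameter $\tau$, because $F_N(1)$ is bounded. Thus $Y_N(\eta;t)$ and $Y_N(\eta;\infty)$ are locally bounded in $\operatorname{Re}\eta>0$, and so are $F_N''$ and $F_N$. Vitali's theorem completes the proof. ∎

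## 5 Transitions to orthogonal and symplectic symmetry

For $\beta=1$ and $4$ the integral (4.3) reduces to three variables $s_0,s_1,s_2$. Put $P(y)=(y^2-s_1^2)(y^2-s_2^2)$, and define a region $\mathcal R$ and functions of $T$ as follows.

For $\beta=1$, let $\mathcal R=\{0<s_0<1<s_1<s_2\}$, $T=\eta/4$, $T_0=0$, and

$$
h_0=\cosh s_0T,\quad\tilde h_0=\sinh s_0T,\quad h_1=\int_{s_1}^{s_2}\frac{e^{-Ty}\,dy}{\sqrt{|P(y)|}},\quad h_2=\int_{s_2}^\infty\frac{e^{-Ty}\,dy}{\sqrt{|P(y)|}} .
$$

For $\beta=4$, let $\mathcal R=\{0<s_1<s_2<1<s_0\}$, $T=\eta/2$, $T_0=\infty$, and

$$
h_0=\tilde h_0=e^{-s_0T},\quad h_1=\int_0^{s_1}\frac{\cosh Ty\,dy}{\sqrt{|P(y)|}},\quad h_2=\int_{s_1}^{s_2}\frac{\cosh Ty\,dy}{\sqrt{|P(y)|}} .
$$

In both cases set $q_j=T(h_j''-s_0^2h_j)$ and $W_j=\tilde h_0q_j'-\tilde h_0'q_j$ for $j=1,2$. Let $W_0$ be the elementary function

$$
W_0=-\int_{T_0}^T\tilde h_0(k)\Big(kP(s_0)h_0(k)+\frac{P'(s_0)}{2s_0}h_0'(k)\Big)dk .
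$$

Finally define

$$
Z=\frac2{\pi s_0}\det\begin{pmatrix}h_1&h_2&h_0\\h_1'&h_2'&h_0'\\W_1&W_2&W_0\end{pmatrix}. \tag{5.1}
$$

**Theorem 3.** *Let $t>0$. For the four classical transitions with $\beta=1$ or $4$,*

$$
F(\eta;t)=\int_{\mathcal R}\frac{|1-s_0^2|\,(s_2^2-s_1^2)\ \omega(s)\ (Z-1)}{\sqrt{(1-s_1^2)(1-s_2^2)}\ (s_0^2-s_1^2)^2(s_0^2-s_2^2)^2}\,ds_0\,ds_1\,ds_2, \tag{5.2}
$$

*where, with $\mathcal E=|s_1^2+s_2^2-2s_0^2|$,*

| transition | $\omega(s)$ |
|---|---|
| COE$\oplus$COE $\to$ COE | $8s_0^3\,e^{-t\mathcal E/2}$ |
| doubled CUE $\to$ COE | $8s_0s_1s_2\,e^{-t\mathcal E/2}$ |
| CSE$\oplus$CSE $\to$ CSE | $2s_0^3\,e^{-t\mathcal E}$ |
| CUE $\to$ CSE | $2s_0s_1s_2\,e^{-t\mathcal E}$ |

*The function $F$ is analytic in $\eta\in\mathbb C\setminus(-\infty,0]$. The measures $\rho_N(dr;t)$ converge vaguely, and on $r\ne0$ the limit has density*

$$
\rho(r;t)=\rho(r;\infty)+2\operatorname{Re}\,\partial_\eta^2F(\eta;t)\big|_{\eta=2\pi ir}, \tag{5.3}
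$$

*where $\rho(r;\infty)$ is the bulk two-point function of the COE or CSE.*

The proof is given in the next two subsections and the Appendix.

### 5.1 The measure

Let $\theta=1/2$. The box $(3,2)$ has zero content. So apart from single rows, $w_\mu$ is supported on $\mu=(a,b,1^k)$, where

$$
w_\mu=\frac{(k+1)(a-b+\frac12)\,\Gamma(a)\Gamma(b-\frac12)}{4\,\Gamma(a+\frac12)\Gamma(b)\,(a+\frac k2)(a+\frac{k+1}2)(b+\frac{k-1}2)(b+\frac k2)} .
$$

Put $a=\frac n2(s_2-1)$, $b=\frac n2(s_1-1)$ and $k=n(1-s_0)$. On compact subsets of $\mathcal R$ these weights converge to

$$
\frac{|1-s_0|\,(s_2-s_1)}{\sqrt{(1-s_1)(1-s_2)}\,(s_0-s_1)^2(s_0-s_2)^2}\,ds_0\,ds_1\,ds_2 . \tag{5.4}
$$

This measure is invariant under dilations about $(1,1,1)$. Its mass per unit logarithmic scale is

$$
\int_{0<x<x'}\frac{(x'-x)\,dx\,dx'}{\sqrt{xx'}\,(1+x)^2(1+x')^2}=2,
$$

as the substitution $x=\tan^2\phi$ shows. This equals $\theta^{-1}$, so (5.4) accounts for all of $\theta^{-1}\varrho^{-1}d\varrho\,dM$.

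Here $\nu=(\mathbf 1_{(s_0,s_1)}+\mathbf 1_{(s_0,s_2)})dy$, and (4.1) evaluates to

$$
G=\frac{1+s_0}{\sqrt{(1+s_1)(1+s_2)}}\cdot\Big(\frac{s_0^2}{s_1s_2}\Big)^{2\sigma}\cdot\frac{8s_0^2\sqrt{s_1s_2}\,(s_1+s_2)}{(s_0+s_1)^2(s_0+s_2)^2}. \tag{5.5}
$$

For $\theta=2$ use the symmetry $w_\mu(\theta)=\theta^{-2}w_{\mu'}(1/\theta)$. The measure is then one quarter of (5.4), and $\nu=\frac12(\mathbf 1_{(s_1,s_0)}+\mathbf 1_{(s_2,s_0)})dy$. Formula (5.5) holds with the exponent $2\sigma$ replaced by $-\sigma$.

Multiplying these expressions gives the weights in (5.2). For COE$\oplus$COE $\to$ COE the result is, in the variables $s_i^2$, the measure familiar from compound nucleus scattering [19]. The Appendix shows that $Z_\eta(\nu)$ equals (5.1), which proves (5.2).

### 5.2 Continuation to real separations

We claim that for $\eta$ in a compact subset of $\mathbb C\setminus(-\infty,0]$,

$$
|Z|\le Ce^{C\max s_i}. \tag{5.6}
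$$

The determinant in (5.1) is the integral, against $|P(y_1)P(y_2)|^{-1/2}dy_1dy_2$, of an entire function antisymmetric in $y_1,y_2$.

For $\beta=4$ this function is even in each variable, hence at most $Ce^{Cs_0}(y_2^2-y_1^2)$ in modulus. Legendre's relation

$$
\int_0^{s_1}dy_1\int_{s_1}^{s_2}dy_2\,\frac{y_2^2-y_1^2}{\sqrt{|P(y_1)P(y_2)|}}=\frac\pi2 \tag{5.7}
$$

then gives (5.6).

For $\beta=1$, continue $h_2$ by rotating its contour to $y_2=s_2+xe^{-i\phi}$, $x>0$, where $|\phi|<\pi/2$ and $\operatorname{Re}(Te^{-i\phi})>0$. The last row of (5.1) is $O(s_0)$. So the function is at most $Cs_0|y_2-y_1|e^{Cs_2-x/C}$, and on this ray $|y_2-y_1|\le|y_2-s_1|$. Since $\int_{s_1}^{s_2}|P|^{-1/2}dy\le\pi/2$, (5.6) follows.

For real $\eta$ we have $0\le1-Z\le\mathbb ES=\eta\varrho/2$. By (5.6) and the two-constants theorem, on each compact set $|Z-1|\le C\varrho^{\epsilon}$ for $\varrho\le1$ and some $\epsilon>0$. This is integrable against $d\varrho/\varrho$. For $\varrho>1/2$, the weight $G$ is integrable by (4.7) and Fatou's lemma, and the Gaussian factor in $\omega$ dominates (5.6). Hence $F$ is analytic in the cut plane.

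By (1.3), $1+2Y_N$ has positive real part for $\operatorname{Re}\eta>0$. It converges there, by (4.4) and the classical convergence of the equilibrium term. Its representing measures therefore converge vaguely, and Stieltjes inversion gives (5.3). ∎

## 6 Discussion

### 6.1 Connection with the transitions to unitary symmetry

At $\beta=2$ only hooks contribute, with $w_\mu=|\mu|^{-2}$. The measure in (4.3) is $du\,dv/(u-v)^2$ on $0<v<1<u$, and $G=4uv(v/u)^{2\sigma}/(u+v)^2$. The CUE formula for ratios of characteristic polynomials (see [20]) gives

$$
Z_\eta=\frac{e^{-\eta u/2}}{4uv}\Big((u+v)^2e^{\eta v/2}-(u-v)^2e^{-\eta v/2}\Big).
$$

The inversion (5.3) then yields

$$
\rho(r;t)-\rho(r;\infty)=\int_0^1v^{2\sigma}e^{tv^2}\sin(\pi rv)\,dv\int_1^\infty u^{-2\sigma}e^{-tu^2}\sin(\pi ru)\,du .
$$

The values $2\sigma=1,-1,0$ reproduce the known results [3, 4, 5] for COE, CSE and CUE$\oplus$CUE initial conditions. The first two also appear as the bulk limits in [6, Section 5.3].

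### 6.2 Asymptotic form for large $t$

Define $Y(\eta;\infty)$ by (1.3), using the pair correlation measure of $\mathrm{Sine}_\beta$. It is finite, by Fatou's lemma and the bound at the end of Section 4.

**Corollary.** *For every $\beta>0$, fixed $\eta>0$ and each of the initial conditions I–III,*

$$
\lim_{t\to\infty}t^2\,\partial_\eta^2F(\eta;t)=\frac1{16\beta}\,\partial_\eta^2\Big[\eta^2\big(1+2Y(\eta;\infty)\big)\Big]. \tag{6.1}
$$

*Proof.* Let primes denote $\eta$-derivatives. From (4.2), $|S'|+|S''|\le C_\eta S$. Also $\mathbb ES''=0$, because $\mathbb ES$ is linear in $\eta$. Hence

$$
Z_\eta''=\mathbb E\big[S'^2e^{-S}+S''(1-e^{-S})\big]=O(\min(1,\varrho^2)),
$$

and we may differentiate under the integral in (4.3). The region $\varrho>1/2$ contributes $O(e^{-t/2})$.

As $\varrho\to0$ we have $G\to1$, $\beta\int y\,d\nu\sim2\varrho$ and $Z_\eta''/\varrho^2\to\frac12(\mathbb ES_1^2)''$, where $S_1=\sum_j2\eta^2/(16\pi^2r_j^2+\eta^2)$. By the convolution rule for Poisson kernels, $\mathbb ES_1^2=\eta^2(1+2Y(\eta;\infty))/4$. Now rescale $\varrho$ by $t$ and use dominated convergence, with $\theta^{-1}\int_0^\infty\varrho e^{-2t\varrho}d\varrho=1/(2\beta t^2)$. ∎

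By (1.3), the corollary says that when tested against Poisson kernels,

$$
\rho(r;t)-\rho(r;\infty)=\frac1{8\beta t^2}\frac{d^2}{dr^2}\big(r^2\rho(r;\infty)\big)+o(t^{-2}).
$$

The leading correction is thus the same for the three initial states.

### 6.3 Scope of the results

We have treated equal-time two-point correlations of the circular ensembles. The same bulk limits are expected for the Gaussian ensembles, but this is not proved here. Higher correlations, superpositions of unequal size, the transition COE $\to$ CSE, and the analogues at the hard and soft edges are not covered.

## Appendix A

Here we prove that $Z_\eta(\nu)$ equals (5.1). Let

$$
g(x)=\frac{(x^2+s_1^2)(x^2+s_2^2)}{(x^2+s_0^2)^2}.
$$

By (4.2), $Z_\eta=\mathbb E\prod_jg(4\pi r_j/\eta)$ for $\beta=4$, and $Z_\eta=\mathbb E\prod_jg(4\pi r_j/\eta)^{-1/2}$ for $\beta=1$. The latter is an average with half-integer powers of characteristic polynomials, of the type studied in [21].

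**Fredholm determinants.** Let $k$ be the Fourier variable conjugate to $x$, so that functions of $x$ act as convolutions in $k$. On even functions of $k$, regarded as functions on $(0,\infty)$, define

$$
\mathcal B=k^{-1}g^{1/2}\,k\,g^{1/2}=(2k)^{-1}(kg+gk).
$$

The Fourier transforms of $g^{\pm1/2}-1$ are Lipschitz, and decay exponentially together with their derivatives. Hence $\mathcal B^{\pm1}-1$ have bounded continuous kernels on $(0,\infty)^2$. We have

$$
Z_\eta=\det(\mathcal B)_{L^2(0,T)}\quad(\beta=4),\qquad Z_\eta=\det(\mathcal B^{-1})_{L^2(0,T)}\quad(\beta=1). \tag{A.1}
$$

Indeed, at finite $N$ de Bruijn's formulas (see [22]) express the averages as Pfaffians in the basis $e^{ip\phi}$. Here $p$ is a half-integer, with $|p|<N$ for $\beta=4$ and $|p|<N/2$ for $\beta=1$. The skew forms are those of $g^{1/2}\partial_\phi g^{1/2}$ and $g^{-1/2}\partial_\phi^{-1}g^{-1/2}$ respectively, with $x=2N\phi/\eta$. As $g$ is even, cosines pair only with sines, so each Pfaffian is a determinant. Divide it by its value at $g=1$. Periodizing the test function changes it by $O(N^{-2})$, which does not affect the limit. The ratio is then a Riemann sum approximation to (A.1) with $k=p\eta/2N$, and it converges by Hadamard's inequality.

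**The logarithmic derivative.** Put $I=(0,T)$ for $\beta=4$ and $I=(T,\infty)$ for $\beta=1$. Let $I^c$ be the complementary interval, and let $[\![\,\cdot\,]\!]$ denote the jump at $k=T$. Suppose that $\psi=\delta_T+\psi_0$, with $\psi_0$ bounded, integrable and supported on $I$, and that $\mathcal B\psi=0$ on $I$. Then

$$
\partial_T\log Z_\eta=[\![\psi_0]\!]. \tag{A.2}
$$

To see this, note that $Z_\eta>0$, so the resolvent kernel $R$ of the operator in (A.1) exists and $\partial_T\log Z_\eta=R(T,T)$. For $\beta=4$ the hypothesis says $\psi_0=-R(\cdot,T)$, which gives (A.2). For $\beta=1$ write $\mathcal B\psi=\delta_T+\chi_0$. Then $\chi_0$ is supported on $(0,T)$, and $\mathcal B^{-1}(\delta_T+\chi_0)$ vanishes there. So $\chi_0=-R(\cdot,T)$. Since $\chi_0-\psi_0$ is continuous, (A.2) again follows.

**Construction of $\psi$.** Let $Q=s_0^2-\partial_k^2$ and $\mathcal A=kP(\partial_k)+\frac12P'(\partial_k)$. Then $\mathcal A$ is formally self-adjoint and $k\mathcal B=Q^{-1}\mathcal AQ^{-1}$. Moreover $Qh_0=0$. Also $\mathcal Ah_1=\mathcal Ah_2=0$, because $|P(y)|^{-1/2}\mathcal Ae^{ky}=\pm\partial_y(|P(y)|^{1/2}e^{ky})$.

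Let $h$ be the even function equal to $c_1h_1+c_2h_2$ on $I$ and to $c_0h_0$ on $I^c$, and put $\psi=Qh$. The distribution $\mathcal Ah$ is odd and vanishes on $I$. The kernel of $Q^{-1}$ is $e^{-s_0|k-k'|}/2s_0$. Hence $\mathcal B\psi=0$ on $I$ provided the pairing $\Pi$ of $\mathcal Ah$ with $\tilde h_0$ over the closure of $I^c$ is zero. Explicitly,

$$
\Pi=\int_{I^c}\tilde h_0\,\mathcal Ah\,dk+[\![\,\Theta(h)\,]\!],
$$

where $\Theta$ is the Lagrange bracket, satisfying $\Theta(h)'=\tilde h_0\mathcal Ah-h\mathcal A\tilde h_0$. It has the form

$$
\Theta(h)=\tilde h_0(kh'')'-\tilde h_0'kh''+(\text{multiples of }h\text{ and }h').
$$

Let $\mathcal D(T)$ be the determinant of the three linear forms $[\![h]\!]$, $[\![h']\!]$, $\Pi$ in $(c_1,c_2,c_0)$. By row operations it equals, up to sign, the determinant in (5.1). At fixed $c_j$,

$$
\partial_T[\![h]\!]=[\![h']\!],\qquad\partial_T[\![h']\!]=[\![h'']\!],\qquad\partial_T\Pi=-[\![h]\!]\,\mathcal A\tilde h_0(T).
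$$

So $\mathcal D'$ is the determinant of $[\![h]\!]$, $[\![h'']\!]$, $\Pi$. Where $\mathcal D\ne0$, choose the $c_j$ so that $[\![h]\!]=\Pi=0$ and $[\![h']\!]=-1$. Then $\psi$ satisfies the hypothesis of (A.2), and

$$
\partial_T\log Z_\eta=[\![\psi_0]\!]=-[\![h'']\!]=\mathcal D'/\mathcal D .
$$

**Normalization.** As $T\to0$ we have $Z_\eta\to1$. For $\beta=4$, the determinant in (5.1) tends to $s_0(h_1h_2''-h_2h_1'')(0)$, which equals $\pi s_0/2$ by (5.7). For $\beta=1$,

$$
h_1'\to-\frac\pi2,\qquad W_2\to-s_0,\qquad h_2'=O(|\log T|),\qquad h_0',\,W_0,\,W_1=O(T),
$$

so the limit is again $\pi s_0/2$. Since $Z_\eta$ is continuous and positive, and is proportional to $\mathcal D$ on any interval where $\mathcal D\neq0$, the function $\mathcal D$ has no zero. This proves (5.1) for all $T>0$. ∎
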